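\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\spn}{\operatorname{span}}

\title{Mixed-integer bilevel and multilevel representability\\ over real quadratic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
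\maketitle

\begin{abstract}
Basu, Ryan and Sankaranarayanan showed that, for rational data, integer variables in the lower level of a bilevel linear program add no modeling power up to closures. The reason is that finite unions of mixed-integer representable sets, with strict inequalities allowed, form an algebra. We ask how much of this survives when the data lie in a subfield $K$ of $\R$.

For a real quadratic field $K$, we prove that lower-level integrality adds, up to closures, exactly one thing: variables that range over a fixed geometric progression. One further type of variable gives a characterization without closures. The resulting family is not an algebra. We exhibit a Cantor set that is not the closure of any bilevel representable set over $K$, although its complement is bilevel representable. A third level adds variables that range over this Cantor set, and further levels add nothing.

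Together with the rational case and a theorem of Hieronymi and Tychonievich, this gives a complete classification. For $k\ge2$, the sets representable by optimistic $k$-level programs over $K$, with coupling constraints allowed, form an algebra in every dimension if and only if $K=\Q$, or $K$ is quadratic and $k\ge 3$. Our main tool is a flatness theorem over quadratic fields that uses only finitely many directions.
\end{abstract}

\section{Introduction}\label{s:intro}

We consider the feasible regions of \emph{mixed-integer bilevel linear} (MIBL) programs
\begin{equation}\label{eq:mibl}
\begin{aligned}
\max_{x,y}\ \ & c^\top x+d^\top y\\
\text{s.t. }\ & Ax+By\le b,\qquad x_i\in\Z\text{ for }i\in\mathcal I_L,\\
& y\in\arg\max_y\{f^\top y: Cx+Dy\le g,\ y_i\in\Z\text{ for }i\in\mathcal I_F\},
\end{aligned}
\end{equation}
and of their analogues with more levels, when all coefficients belong to a given subfield $K$ of $\R$. The leader controls $x$ and the follower controls $y$. A set is \emph{representable} over $K$ if it is the image of such a region under a linear map with entries in $K$.

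The case $K=\Q$ is well understood. Jeroslow and Lowe \cite{JL} described the sets representable by mixed-integer linear programs (MILPs). Basu, Ryan and Sankaranarayanan \cite{BRS} proved that the closures of MIBL-representable sets are the finite unions of MILP-representable sets, all of which can be modeled with a continuous follower. Their key step is an \emph{algebra theorem}: once strict inequalities are admitted, finite unions of rational MILP-representable sets are closed under complements. This also follows from quantifier elimination for mixed real-integer linear arithmetic \cite{Mil,Wei}.

The results of \cite{BRS} on continuous followers hold for arbitrary real data. Those on integer followers use rationality, and the authors remark that they see no way to remove it from the complementation step. In fact, both the algebra theorem and its consequence for integer followers fail over every field other than $\Q$ (Proposition~\ref{prop:fail}). This is not hard to show. The real question is what takes their place. How much does an integer follower add, and can the algebra be recovered by allowing more levels?

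We answer these questions for real quadratic fields, such as the fields $\Q(\sqrt2)$ and $\Q(\sqrt3)$ needed to write down rotations by $45$ and $60$ degrees. Over $\Q(\sqrt2)$, for example, a follower can force a variable to be an integer power of $3+2\sqrt2$. Our first main result (Theorem~\ref{thm:bilevel}) says that, up to closures, this is all that a follower can add. However many integer variables it has, it can be replaced by disjunctions of mixed-integer linear constraints and finitely many variables of this one kind.

Our second main result (Theorem~\ref{thm:trilevel}) is a lower bound with a matching upper bound on the number of levels. Over a quadratic field, an explicit Cantor set requires three levels, even up to closures. On the other hand, three levels represent everything that any number of levels can. Thus the algebra theorem does extend to quadratic fields, but only at the third level. For larger fields it holds at no level (Theorem~\ref{thm:class}).

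The closest earlier work is in logic. Hieronymi \cite{H} proved that mixed real-integer linear arithmetic with scalars from a real quadratic field is decidable. Hieronymi, Manthe and Schulz \cite{HMS} identified its definable sets with those recognized by certain automata, and Hieronymi, Nguyen and Pak \cite{HNP} bounded the complexity of its integer sentences in terms of quantifier alternations. For larger fields, Hieronymi and Tychonievich \cite{HT} showed that all projective sets are definable with parameters. These theorems concern decision problems, or the totality of definable sets. Bilevel programs correspond to just two quantifier blocks, and we know of no earlier description of that fragment. In logical terms, we describe it exactly and show that the alternation hierarchy collapses at three blocks and not before. Haase and R\'o\.zycki \cite{HR}, building on Villemaire \cite{Vil}, proved an analogous collapse and separation for B\"uchi arithmetic, where access to digits is built into the language. Section~\ref{s:three} follows their general plan of encoding automata for the upper bound and counting for the lower bound.

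The bilevel characterization needs a geometric idea. To certify that the follower has no better response, one must certify that a polyhedron contains no lattice point. Following Lenstra \cite{Len}, one would find a direction in which the polyhedron is flat, cut it into a bounded number of slices, and recurse. For a fixed rational matrix, finitely many directions serve all right-hand sides \cite{Kan,ES}. For an irrational matrix this is false, as long thin rectangles of slope $\sqrt2$ show. We restore finiteness by working with both real embeddings of a quadratic field and bounding the \emph{product} of the two widths (Theorem~\ref{thm:flat}). A single power of a unit then balances the two widths, which is why geometric progressions suffice.

Section~\ref{s:defs} collects definitions and Section~\ref{s:results} states the results. Section~\ref{s:levels} relates levels to complements over any field. Sections~\ref{s:two} and~\ref{s:three} treat two levels and three or more levels, respectively. Section~\ref{s:conclusion} lists some open questions.

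\subsection*{Some notation}

We write $\Z_+=\{0,1,2,\dots\}$, $\mathbf 1$ for the all-ones vector, $S^c$ for the complement of $S\subseteq\R^n$, and $\cl(S)$ for its closure. For a family $\mathscr T$, we let $\cl(\mathscr T)$ be the family of closures of its members. Projections are coordinate projections. An object is \emph{over $K$} if it can be described with coefficients in $K$. The \emph{width} of a nonempty set $P$ along $\ell$ is $w_P(\ell)=\sup\{\ell^\top(y-y'):y,y'\in P\}\in[0,\infty]$, and $|I|$ is the length of an interval $I$. In products of widths or lengths we use the convention $0\cdot\infty=0$.

\section{Key definitions}\label{s:defs}

Let $K$ be a subfield of $\R$. As in \eqref{eq:mibl}, our programs are optimistic, the constraints of a level may involve all variables, and nothing is assumed to be bounded.

\begin{Def}[$k$-level representability]\label{def:level}
A \emph{$k$-level program over $K$} has variables $x=(x^1,\dots,x^k)$, some coordinates of which are declared integer. It has polyhedra $P_1,\dots,P_k$ in the space of all variables and linear objectives $f_2,\dots,f_k$, all over $K$. Let $O_{k+1}$ be the whole space, and define in decreasing order of $j$
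\begin{align*}
F_j&=\{x\in P_j\cap O_{j+1}:\text{the integer coordinates of $x^j$ lie in }\Z\}&&(j\ge1),\\
O_j&=\{x\in F_j: f_j(x)\ge f_j(\tilde x)\text{ for all $\tilde x\in F_j$ with the same first $j-1$ blocks}\}&&(j\ge2).
\end{align*}
The feasible region is $F_1$. The family of images of such regions under linear maps over $K$ is denoted by $\sL_k(K)$.
\end{Def}

In particular, $\sL_2(K)$ consists of the MIBL-representable sets over $K$.

A \emph{generalized polyhedron} is the solution set of finitely many weak or strict linear inequalities. By Fourier--Motzkin elimination, generalized polyhedra over $K$ are closed under projection.

\begin{Def}[Single-level families]
Let $X_1,\dots,X_s\subseteq\R$. The family $\sG(K;X_1,\dots,X_s)$ consists of the finite unions of projections of sets
\begin{equation}\label{eq:basic}
Q\cap(Y_1\times\dots\times Y_m),\qquad Y_i\in\{\R,\Z,X_1,\dots,X_s\},
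\end{equation}
where $Q\subseteq\R^m$ is a generalized polyhedron over $K$. For $s=0$ we write $\sG(K)$.
\end{Def}

We call a family an \emph{algebra} if, for every $n$, its members in $\R^n$ are closed under finite unions and complements. The algebra theorem of \cite{BRS} states that $\sG(\Q)$ is an algebra.

Now let $K$ be a real quadratic field. Its nontrivial automorphism is written $u\mapsto\bar u$ and is applied to vectors and matrices entrywise. By the solvability of Pell's equation, there is an $\eps\in K$ with
\[
\eps>4\qquad\text{and}\qquad a:=\eps+\eps^{-1}\in\Z .
\]
We fix any such $\eps$. It is irrational, and $\bar\eps=\eps^{-1}$.

\begin{Def}[Three types of variable]\label{def:types}
Let $\cO=\Z+\Z\eps$, and put
\[
\Gamma=\{\eps^j:j\in\Z\},\qquad \cN=\R\setminus\cO,\qquad \cC=\Big\{\sum_{i\in X}\eps^{-i}:X\subseteq\Z_+\Big\}.
\]
\end{Def}

Thus $\Gamma$ is a geometric progression, $\cN$ is the complement of a countable dense set, and $\cC$ is a Cantor set.

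\section{Main results}\label{s:results}

We first record that the rational theorems do not extend unchanged to any larger field.

\begin{proposition}\label{prop:fail}
Let $K\ne\Q$ be a subfield of $\R$. There is a closed set $S\in\sL_2(K)$ with $S^c\in\sG(K)$ and $S\notin\cl(\sG(\R))$.
\end{proposition}

Over a quadratic field, the gain from an integer follower can be described exactly.

\begin{theorem}\label{thm:bilevel}
For every real quadratic field $K$,
\[
\sL_2(K)=\sG(K;\Gamma,\cN)\qquad\text{and}\qquad \cl(\sL_2(K))=\cl(\sG(K;\Gamma)).
\]
Moreover, every closed member of $\sL_2(K)$ belongs to $\sG(K;\Gamma)$.
\end{theorem}

The next result shows that a third level is strictly more powerful, and that a fourth is not.

\begin{theorem}\label{thm:trilevel}
Let $K$ be a real quadratic field.
\begin{enumerate}[(i)]
\item $\cC^c\in\sL_2(K)$, but $\cC\notin\cl(\sL_2(K))$.
\item $\sL_k(K)=\sG(K;\cC,\cN)$ for every $k\ge3$.
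\end{enumerate}
\end{theorem}

With \cite{BRS} and \cite{HT} covering the other fields, we obtain the exact range of the algebra property.

\begin{theorem}\label{thm:class}
Let $K$ be a subfield of $\R$ and let $k\ge2$. The following are equivalent:
\begin{enumerate}[(1)]
\item $\sL_k(K)$ is an algebra;
\item $\sL_k(K)=\sL_{k+1}(K)$;
\item $K=\Q$, or $[K:\Q]=2$ and $k\ge3$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:bilevel} rests on the following flatness theorem. For a matrix $A$, an \emph{$A$-polyhedron} is a set $\{y:Ay\le b\}$ with arbitrary real $b$, in which any of the inequalities may be made strict.

\begin{theorem}\label{thm:flat}
Let $A$ and $B$ be matrices with $n\ge1$ columns over a real quadratic field $K$. There are a finite set $\cF\subseteq\cO^n\setminus\{0\}$ and a constant $\omega>0$ with the following property. Let $P$ be a nonempty $A$-polyhedron and $Q$ a nonempty $B$-polyhedron. If no $z\in\cO^n$ satisfies $z\in P$ and $\bar z\in Q$, then
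\[
w_P(\ell)\,w_Q(\bar\ell)\le\omega\qquad\text{for some }\ell\in\cF .
\]
\end{theorem}

\section{Levels and complements}\label{s:levels}

In this section $K$ is any subfield of $\R$. We show that each additional level amounts to one complementation. The corresponding principle in complexity theory goes back to Jeroslow \cite{Jer}.

Let $\Sigma_1=\sG(K)$, and let $\Sigma_{k+1}$ consist of the projections of complements of members of $\Sigma_k$. Call a family \emph{stable} if it contains $\sG(K)$ and is closed under finite unions, finite intersections, and images and preimages under affine maps over $K$. Any condition built from members of a stable family using ``and'', ``or'', ``there exists'' and affine substitutions over $K$ again defines a member. In particular, a stable family that contains $X_1,\dots,X_s$ contains $\sG(K;X_1,\dots,X_s)$.

\begin{lemma}\label{lem:stable}
The families $\sG(K;X_1,\dots,X_s)$ and $\Sigma_k$ are stable, and $\Sigma_k\subseteq\Sigma_{k+1}$. Equality holds if and only if $\Sigma_k$ is an algebra.
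\end{lemma}
\begin{proof}
To intersect two projections of sets \eqref{eq:basic}, write the two systems in disjoint variables and equate their projections. Affine images and preimages are also obtained by adding equations. So the first family is stable.

Suppose $\Sigma_k$ is stable. The complements of its members are closed under finite unions, finite intersections and affine preimages. They include all generalized polyhedra over $K$, and also $\Z$, because $\Z^c=\Z+(0,1)$. Taking projections, again with disjoint auxiliary variables, shows that $\Sigma_{k+1}$ is stable. In particular $\Sigma_1\subseteq\Sigma_2$, and $\Sigma_k\subseteq\Sigma_{k+1}$ follows by induction. The last assertion holds because $\Sigma_k$ is closed under projections and $\Sigma_{k+1}$ contains the complements of its members.
\end{proof}

The union $\Sigma_\infty=\bigcup_k\Sigma_k$ is therefore a stable algebra. It consists of the sets that are first-order definable, without parameters, from affine inequalities over $K$ and integrality conditions.

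\begin{lemma}\label{lem:levels}
$\sL_k(K)=\Sigma_k$ for every $k\ge2$.
\end{lemma}
\begin{proof}
In Definition~\ref{def:level}, both $F_k$ and $F_k^c$ lie in $\Sigma_1$. Suppose $F_j,F_j^c\in\Sigma_i$ with $j\ge2$. A point lies outside $O_j$ exactly when it lies outside $F_j$ or some point of $F_j$ with the same first $j-1$ blocks is strictly better. Hence $O_j^c\in\Sigma_i$, so $F_{j-1}^c\in\Sigma_i$, and so $F_{j-1},F_{j-1}^c\in\Sigma_{i+1}$. This gives $F_1\in\Sigma_k$ and $\sL_k(K)\subseteq\Sigma_k$.

For the converse we start with $k=2$. Some care is needed, since an irrational MILP may fail to attain its supremum. Let
\[
T=\{x:\ Ay\le b(x)\text{ and }A'y<b'(x)\text{ for some mixed-integer }y\},
\]
where $b$ and $b'$ are affine maps and all data are over $K$. Let the follower choose a mixed-integer $y$, an integer $s\ge0$ and a real $\delta$ to maximize $\delta$ subject to
\[
Ay\le b(x)+s\mathbf 1,\qquad A'y\le b'(x)+s\mathbf 1,\qquad A'y+\delta\mathbf 1\le b'(x),\qquad \delta\le1-2s .
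\]
There is a feasible solution with $\delta>0$ if and only if $x\in T$. Suppose $x\notin T$, and let $s^*$ be the least $s$ for which the first two groups of constraints have a solution. If $s^*=0$, then $\delta=0$ is feasible and hence optimal. If $s^*\ge1$, then $\delta=1-2s^*\le-s^*$ is feasible and optimal. The leader's constraint $\delta\le0$ therefore selects exactly the points $x\in T^c$.

For a finite union of such sets $T$, give the follower one independent copy of this problem for each, with the sum of the objectives, and let the leader require every $\delta$ to be nonpositive. Projecting, we obtain $\Sigma_2\subseteq\sL_2(K)$.

Now assume $\Sigma_k=\sL_k(K)$ and let $T\in\Sigma_k$. The set
\[
\{(x',s): s=0,\ \text{ or }\ s=1\text{ and }x'\in T\}
\]
lies in $\Sigma_k$, so it has a $k$-level representation. By adding equations to $P_1$, we may take $x'$ and $s$ to be variables of the top level. Put a new level above it, with variables $x$ and the constraint $s=0$. Give the old top level the objective $s$ and the additional constraint $x'=x$. Its optimal value is attained, and equals $1$ for $x\in T$ and $0$ otherwise. So the new program projects onto $T^c$, and $\Sigma_{k+1}\subseteq\sL_{k+1}(K)$.
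\end{proof}

Our lower bounds use the midpoint argument of Lubin, Vielma and Zadik \cite{LVZ}.

\begin{lemma}[\cite{LVZ}]\label{lem:mid}
Let $S$ be a union of $h$ sets, each a projection of the mixed-integer points of a convex set with at most $p$ integer coordinates. Among any $h2^p+1$ points of $S$, some two have their midpoint in $S$.
\end{lemma}
\begin{proof}
Two of the points lift to the same convex set with integer coordinates that agree modulo $2$. The midpoint of these lifts is a mixed-integer point of that set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
We use best Diophantine approximations, whose description by a universal condition is also used in \cite{HNP}. Choose $\alpha\in K\setminus\Q$ and consider the lattice $L=\{(q,\eta):q\in\Z,\ q\alpha-\eta\in\Z\}$. Let $S$ be the set of $(q,\eta)\in L$ with $q,\eta>0$ such that $L$ misses the open rectangle $(0,q)\times(0,\eta)$. Then $S$ is closed and discrete, and $S^c\in\sG(K)$. By Lemma~\ref{lem:levels}, $S\in\sL_2(K)$.

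For $0<\delta<1$, let $q$ be the least positive integer for which the fractional part $\eta$ of $q\alpha$ is less than $\delta$. Then $(q,\eta)\in S$, and $q\to\infty$ as $\delta\to0$. So $S$ contains points $v_i=(q_i,\eta_i)$, $i\ge1$, with $q_{i+1}>2q_i$ and $\eta_{i+1}<\eta_i/2$. For $j\ge i+2$, the midpoint of $v_i$ and $v_j$ exceeds $v_{i+1}$ in both coordinates, so it is not in $S$. Lemma~\ref{lem:mid}, applied to $v_2,v_4,\dots$, gives $S\notin\sG(\R)$. Since $S$ is discrete, it is not the closure of any other set.
\end{proof}

\section{Representability of bilevel sets over a quadratic field}\label{s:two}

Until the proof of Theorem~\ref{thm:class}, $K$ is a real quadratic field. We prove the flatness theorem in Section~\ref{ss:flat}, use it to describe complements in Section~\ref{ss:compl}, and deduce Theorem~\ref{thm:bilevel} in Section~\ref{ss:general}.

The set $\cO$ is a ring. It contains $\Gamma$, it is closed under conjugation, and every element of $K$ has a positive integer multiple in it. We use three further elementary facts.
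\begin{enumerate}
\item[(O1)] If $u\in\cO\setminus\{0\}$, then $u\bar u$ is a nonzero integer, so $|u\bar u|\ge1$.
\item[(O2)] The set $\Lambda=\{(u,\bar u):u\in\cO\}=\Z(1,1)+\Z(\eps,\eps^{-1})$ is a lattice in $\R^2$. So its bounded subsets are finite, and there is a $\rho>0$ such that every point of $\R^2$ is within $\rho$ of $\Lambda$ in the maximum norm.
\item[(O3)] $\Lambda\in\sG(K)$. So a formulation that uses a variable $u\in\cO$ may also use $\bar u$. In particular, with $t\in\Gamma$ it may use $\bar t=1/t$.
\end{enumerate}
We also put $\theta=\eps-\eps^{-1}>0$.

\subsection{Flatness with finitely many directions}\label{ss:flat}

The proof compares the directions in which $P$ is longer than about $\eps^j$ with those in which $Q$ is longer than about $\eps^{-j}$. If, for some $j$, they fail to span the space together, we get a flat direction. Otherwise we find a basis that is long for both sets after rescaling by units, and hence a lattice point.

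\begin{proof}[Proof of Theorem~\ref{thm:flat}]
We first make finitely many choices that depend only on $A$ and $B$. For a sign vector $\sigma$, call $\{y:\sigma_i(Ay)_i\ge0\text{ for all }i\}$ a \emph{sign cone} of $A$. By the Minkowski--Weyl theorem there is a finite set $\cE\subseteq K^n\setminus\{0\}$ such that every sign cone of $A$ is generated by a subset of $\cE$, and every sign cone of $B$ is generated by the conjugates of a subset of $\cE$. Spans below are taken over $K$.

For each subset of $\cE$ that does not span $K^n$, choose a nonzero $\ell\in\cO^n$ orthogonal to it. These vectors form $\cF$. For each pair $E,E'\subseteq\cE$, choose a basis of $\spn E\cap\spn E'$ that lies in $\cO^n$. For each vector $v$ of this basis, fix expressions
\[
v=\sum_{e\in E}c_ee=\sum_{e\in E'}c'_ee,\qquad c_e,c'_e\in K .
\]
Let $\gamma\ge1$ bound all the sums $\sum|c_e|$ and $\sum|\overline{c'_e}|$, and also $\sum_{e\in\cE}|\ell^\top e|$ and $\sum_{e\in\cE}|\bar\ell^\top\bar e|$ for all $\ell\in\cF$. Set
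\[
M=2n\eps\gamma,\qquad \omega=\eps M^2\gamma^2 .
\]

Now let $P$ and $Q$ be as in the statement. The difference sets $P-P$ and $Q-Q$ are convex and symmetric about $0$. For $e\in\cE$, define the possibly infinite numbers
\[
\lambda(e)=\sup\{s\ge0:se\in P-P\},\qquad \mu(e)=\sup\{s\ge0:s\bar e\in Q-Q\}.
\]

\medskip
\noindent\emph{Claim.} Let $\ell\in\cF$ and $s\ge0$. If $\ell$ is orthogonal to every $e\in\cE$ with $\lambda(e)>s$, then $w_P(\ell)\le\gamma s$. If $\ell$ is orthogonal to every $e\in\cE$ with $\mu(e)>s$, then $w_Q(\bar\ell)\le\gamma s$.

\medskip
\noindent\emph{Proof of the claim.} For $y,y'\in P$, write $y'-y=\sum_e s_ee$ with $s_e\ge0$, using the generators of one sign cone of $A$. Each coordinate of $A(y+s_ee)$ lies between the corresponding coordinates of $Ay$ and $Ay'$. Hence $y+s_ee\in P$, and so $s_e\le\lambda(e)$. Only terms with $s_e\le s$ contribute to $\ell^\top(y'-y)$, which is therefore at most $\gamma s$. The argument for $Q$ is the same, because $\ell^\top e=0$ implies $\bar\ell^\top\bar e=0$.

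\medskip
If $\{e:\lambda(e)>0\}$ or $\{e:\mu(e)>0\}$ does not span $K^n$, the claim with $s=0$ gives an $\ell\in\cF$ for which one of the two widths is zero, and we are done. Assume that both sets span. For $j\in\Z$, let
\[
V_j=\spn\{e\in\cE:\lambda(e)>M\eps^{j}\},\qquad W_j=\spn\{e\in\cE:\mu(e)>M\eps^{-j}\}.
\]
The spaces $V_j$ decrease with $j$, and there are $j_-<j_+$ with $V_{j_-}=W_{j_+}=K^n$.

If $V_{j+1}+W_j\ne K^n$ for some $j$, choose $\ell\in\cF$ orthogonal to both spaces. The claim gives
\[
w_P(\ell)\,w_Q(\bar\ell)\le\gamma M\eps^{j+1}\cdot\gamma M\eps^{-j}=\omega,
\]
and we are done again.

It remains to rule out the case that $V_{j+1}+W_j=K^n$ for all $j$. Since $V_{j+1}\subseteq V_j$, we then have $V_j=V_{j+1}+(V_j\cap W_j)$. Apply this for $j=j_-,\dots,j_+-1$ and use $V_{j_+}=V_{j_+}\cap W_{j_+}$ to get
\[
K^n=\sum_{j=j_-}^{j_+}(V_j\cap W_j).
\]
From the bases chosen for these intersections, extract a basis $v_1,\dots,v_n$ of $K^n$, where $v_i$ comes from $V_{j_i}\cap W_{j_i}$. Put $u_i=\eps^{j_i}v_i\in\cO^n$, so that $\bar u_i=\eps^{-j_i}\bar v_i$. The fixed expressions for $v_i$, together with convexity and symmetry, give
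\[
(M/\gamma)\,u_i\in P-P,\qquad (M/\gamma)\,\bar u_i\in Q-Q .
\]

Let $g_1,\dots,g_{2n}$ be the vectors $(u_i,\bar u_i)$ and $(\eps u_i,\eps^{-1}\bar u_i)$ for $i=1,\dots,n$. They form a basis of $\R^{2n}$, because $(u_i)$ and $(\bar u_i)$ are both bases of $\R^n$. Let $X=P\times Q$. Since $M/\gamma=2n\eps$, each $2n\,g_l$ lies in $X-X$, so $X$ contains a translate of the segment $[0,2n]g_l$. Averaging these $2n$ segments shows that $X$ contains a translate of the parallelepiped $\sum_l[0,1]g_l$. It therefore contains an integer combination of the $g_l$. Such a combination has the form $(z,\bar z)$ with $z\in\cO^n$, contrary to the hypothesis.
\end{proof}

\subsection{Complements of mixed-integer representable sets}\label{ss:compl}

Write $\sH=\sG(K;\Gamma,\cN)$. We first treat systems in which no inequality involves both the unknowns and their conjugates.

\begin{Def}[Split system]
A \emph{split system} with $n$ unknowns and parameter $p\in\R^m$ is a pair of generalized polyhedra over $K$ in $\R^m\times\R^n$. Let $P_p,Q_p\subseteq\R^n$ be their fibers over $p$. A \emph{solution} for $p$ is a vector $z\in\cO^n$ with $z\in P_p$ and $\bar z\in Q_p$. If there is none, we call $p$ \emph{infeasible}.
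\end{Def}

\begin{lemma}\label{lem:split}
The set of infeasible parameters of a split system belongs to $\sH$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ the set is the complement of a generalized polyhedron. Let $n\ge1$. For a split system with $n$ unknowns, let $I_p$ and $J_p$ be the projections of $P_p$ and $Q_p$ onto the last coordinate.

\medskip
\noindent\emph{Claim.} For every split system with $n$ unknowns and every $\omega>0$, there is a set $Y\in\sH$ of infeasible parameters that contains every infeasible $p$ for which $I_p$ and $J_p$ are nonempty and $|I_p|\,|J_p|\le\omega$.

\medskip
\noindent\emph{Proof of the claim.} By the induction hypothesis, $\sH$ contains
\[
U=\{(p,\xi,\eta):\text{no }z'\in\cO^{n-1}\text{ satisfies }(z',\xi)\in P_p\text{ and }(\overline{z'},\eta)\in Q_p\}.
\]
Fix an integer $H\ge\rho+1+\omega\eps$, and let $D$ be the finite set $\{e\in\cO:|e|,|\bar e|\le H\}$. Let $Y$ be the set of $p$ that satisfy at least one of the following conditions.
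\begin{enumerate}[(a)]
\item For some $\xi\in\cN$, we have $I_p\subseteq\{\xi\}$ or $J_p\subseteq\{\xi\}$.
\item For some $u\in\cO$ with $(p,u,\bar u)\in U$, we have $I_p\subseteq\{u\}$ or $J_p\subseteq\{\bar u\}$.
\item For some $u\in\cO$ and $t\in\Gamma$, we have
\[
I_p\subseteq[u-Ht,\,u+Ht],\qquad J_p\subseteq[\bar u-H\bar t,\,\bar u+H\bar t\,],
\]
and $(p,\,u+et,\,\bar u+\bar e\bar t\,)\in U$ for every $e\in D$.
\end{enumerate}
By Fourier--Motzkin elimination, the failure of each inclusion is described by a finite union of generalized polyhedra over $K$, and hence so is the inclusion itself. The elements $e\in D$ are constants. So $Y\in\sH$ by stability and (O3).

Suppose that $p\in Y$ has a solution $z$. Then $z_n\in I_p\cap\cO$ and $\bar z_n\in J_p\cap\cO$, which excludes (a). In case (b) we get $z_n=u$, contradicting $(p,u,\bar u)\in U$. In case (c), the element $e=(z_n-u)/t$ of $\cO$ lies in $D$, which gives the same contradiction. So every $p\in Y$ is infeasible.

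Now let $p$ be infeasible, with $I_p,J_p$ nonempty and $|I_p|\,|J_p|\le\omega$. Then $(p,u,\bar u)\in U$ for all $u\in\cO$. If one of the two intervals is a point, (a) or (b) holds. Otherwise both lengths are positive and finite. Choose $t\in\Gamma$ with $t/\eps<|I_p|\le t$, so that $|J_p|\le\omega\eps\bar t$. Pick $\xi\in I_p$ and $\eta\in J_p$. By (O2), some $v\in\cO$ has $|v-\xi/t|\le\rho$ and $|\bar v-\eta/\bar t\,|\le\rho$. Then (c) holds with $u=tv$. This proves the claim.

\medskip
The fibers $P_p$ and $Q_p$ of the given system have constraint matrices that do not depend on $p$. Let $\cF$ and $\omega$ be given by Theorem~\ref{thm:flat} for these matrices. For each $\ell\in\cF$, choose a nonsingular matrix $G\in\cO^{n\times n}$ whose first $n-1$ columns are orthogonal to $\ell$. Then $\ell^\top G=(0,\dots,0,\kappa)$ with $\kappa\in\cO\setminus\{0\}$. The subgroup $G\cO^n$ has finite index in $\cO^n$, as both are free abelian of rank $2n$.

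For each $r$ in a set of coset representatives, the substitution $z=r+Gy$, $\bar z=\bar r+\bar G\bar y$ gives a split system in $y\in\cO^n$. A parameter is infeasible for the original system if and only if it is infeasible for all of these. When $P_p$ and $Q_p$ are nonempty, the two intervals of each new system have lengths $w_{P_p}(\ell)/|\kappa|$ and $w_{Q_p}(\bar\ell)/|\bar\kappa|$. By (O1), their product is at most $w_{P_p}(\ell)\,w_{Q_p}(\bar\ell)$.

Let $Y_{\ell,r}$ be the set that the claim provides for the new system. By Theorem~\ref{thm:flat}, the set of infeasible parameters equals
\[
\{p:P_p=\emptyset\}\ \cup\ \{p:Q_p=\emptyset\}\ \cup\ \bigcup_{\ell\in\cF}\bigcap_r Y_{\ell,r},
\]
which belongs to $\sH$.
\end{proof}

An ordinary integer program is not split, since the condition $z\in\Z$ reads $z=\bar z$ for $z\in\cO$. The next proof rewrites it as a finite disjunction of split systems.

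\begin{lemma}\label{lem:compl}
If $T\in\sG(K)$, then $T^c\in\sH$.
\end{lemma}
\begin{proof}
Since $\sH$ is closed under finite intersections, we may assume that $T$ is a single projection. After eliminating the continuous auxiliary variables and clearing denominators,
\[
T=\{x:\text{some }z\in\Z^n\text{ satisfies }a_i^\top z\lhd_i b_i(x)\text{ for }i=1,\dots,m\},
\]
where $a_i\in\cO^n$, $b_i$ is affine over $K$, and $\lhd_i$ is $\le$ or $<$. Put $\beta_i=\theta\,b_i(x)$.

If $u=p+q\eps$ with $p,q\in\Z$, then $u-\bar u=q\theta$. For any $q$ we can choose $p$ so that $0\le\bar u\le1$. Hence $x\in T$ if and only if some $u\in\cO^n$ with $\bar u\in[0,1]^n$ satisfies
\begin{equation}\label{eq:mixed}
a_i^\top u-a_i^\top\bar u\ \lhd_i\ \beta_i\qquad(i=1,\dots,m).
\end{equation}

Fix an integer $H$ that is at least $\rho$ and at least every $\|a_i\|_1$ and $\|\bar a_i\|_1$. Call $v\in\cO^m$ an \emph{anchor} for $x$ if $|v_i-\beta_i|\le H$ and $|\bar v_i|\le H$ for all $i$. By (O2), every $x$ has an anchor. Let $v$ be an anchor, and let $u\in\cO^n$ with $\bar u\in[0,1]^n$. We claim that the $i$th inequality of \eqref{eq:mixed} holds if and only if one of the following finitely many alternatives holds:
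\begin{itemize}
\item $a_i^\top u<\beta_i-H$;
\item $a_i^\top u=v_i+e$ and $v_i+e-a_i^\top\bar u\lhd_i\beta_i$, for some $e\in\cO$ with $|e|,|\bar e|\le2H$.
\end{itemize}
Each alternative implies the inequality, because $|a_i^\top\bar u|\le H$. Conversely, if the inequality holds and the first alternative fails, then $|a_i^\top u-\beta_i|\le H$. The element $e=a_i^\top u-v_i$ then has $|e|\le2H$ and $|\bar e|=|\bar a_i^\top\bar u-\bar v_i|\le2H$.

Choosing one alternative for each $i$, and adding the constraint $\bar u\in[0,1]^n$, gives a split system in $u$ with parameter $(x,v)$. So $x\notin T$ if and only if $x$ has an anchor $v$ such that $(x,v)$ is infeasible for each of these finitely many systems. By Lemma~\ref{lem:split} and stability, $T^c\in\sH$.
\end{proof}

\subsection{General bilevel sets}\label{ss:general}

We next check that a follower can produce the two new types of variable.

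\begin{lemma}\label{lem:gamma}
Both $\Gamma$ and $\cN$ belong to $\Sigma_2$.
\end{lemma}
\begin{proof}
The set $\cN$ is the complement of $\cO\in\Sigma_1$. For $\Gamma$, it suffices to show that an element $t\in\cO$ with $t,\bar t>0$ lies in $\Gamma$ if and only if no $u\in\cO$ satisfies $0<u<t$ and $0<\bar u<\bar t$.

If $t\in\Gamma$, such a $u$ would have $0<u\bar u<1$, contradicting (O1). Suppose $t\notin\Gamma$. Choose $j\in\Z$ so that $s=\eps^{-j}t$ satisfies $\bar s\le s<\eps^2\bar s$, and write $s=p+q\eps$ with $p,q\in\Z$. The two inequalities give $q\ge0$ and $p\ge1$. Since $s\ne1$, both $s$ and $\bar s$ exceed $1$, so we can take $u=\eps^j$.
\end{proof}

Variables in $\cN$ have no effect on closures.

\begin{lemma}\label{lem:dense}
For every $S\in\sG(K;\Gamma,\cN)$ there is an $S'\in\sG(K;\Gamma)$ with $S\subseteq S'\subseteq\cl(S)$.
\end{lemma}
\begin{proof}
The property passes to projections and finite unions, so let $S$ have the form \eqref{eq:basic}. By splitting each weak inequality into an equation and a strict inequality, we may assume $Q=\{y:Ay=b,\ A'y<b'\}$. Call a coordinate \emph{discrete} if it is restricted to $\Z$ or $\Gamma$. Discrete coordinates take values in $\cO$. Consider each coordinate $y_i$ that is restricted to $\cN$.

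Suppose first that the functional $y\mapsto y_i$ is a linear combination of the rows of $A$ and the discrete coordinates. The coefficients can be taken in $K$. So there is a positive integer $h$ such that $y_i\in h^{-1}\cO$ at every point of $Q$ whose discrete coordinates lie in $\cO$. We replace the restriction $y_i\in\cN$ by $y_i\in h^{-1}\cO\setminus\cO$. This does not change $S$, and the new set is a finite union of cosets of $\cO$, so it lies in $\sG(K)$. For every other such coordinate, we delete the restriction.

The resulting set $S'\supseteq S$ lies in $\sG(K;\Gamma)$. Take a point of $S'$ and fix its discrete coordinates. The corresponding fiber of $Q$ is an open subset of an affine subspace. On this subspace, the coordinates of the first kind are constant and those of the second kind are not. The points that violate a deleted restriction thus lie in countably many proper affine subspaces, and so $S$ is dense in the fiber.
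\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bilevel}]
Lemma~\ref{lem:compl} gives $\Sigma_2\subseteq\sH$, and Lemmata~\ref{lem:stable} and~\ref{lem:gamma} give $\sH\subseteq\Sigma_2$. By Lemma~\ref{lem:levels}, $\sL_2(K)=\sH$. The two remaining statements follow from Lemma~\ref{lem:dense}.
\end{proof}

\begin{remark}
Neither type of variable can be omitted from the exact characterization. Members of $\sG(K;\Gamma)$ are countable unions of convex sets, and $\cN$ is not. If $\Gamma$ belonged to $\sG(K;\cN)$, the proof of Lemma~\ref{lem:dense} would put $\Gamma$ or $\Gamma\cup\{0\}$ in $\sG(K)$. This contradicts Lemma~\ref{lem:mid}, because the midpoint of two distinct powers of $\eps$ is not a power of $\eps$.
\end{remark}

\section{Representability with three or more levels}\label{s:three}

We now prove Theorems~\ref{thm:trilevel} and~\ref{thm:class}. Section~\ref{ss:cantor} shows that the complement of $\cC$ is bilevel representable. Section~\ref{ss:automata} shows that variables in $\cC$ and $\cN$ can replace any number of levels. Section~\ref{ss:lower} contains the lower bound.

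\subsection{The Cantor set}\label{ss:cantor}

For $X\subseteq\Z_+$, write $[X]=\sum_{i\in X}\eps^{-i}$. Call a set \emph{progression-free} if it does not contain the midpoint of any two of its distinct points.

\begin{lemma}\label{lem:cantor}
The set $\cC$ has the following properties.
\begin{enumerate}[(i)]
\item The map $X\mapsto[X]$ is injective, and $\cC$ is progression-free. Moreover, $[X]+[Y]\in\cC$ if and only if $X\cap Y=\emptyset$.
\item $[X]\in\cN$ if and only if $X$ is infinite.
\item $\cC^c\in\sG(K;\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $2/(\eps-1)<1$, a series $\sum_{i\ge0}c_i\eps^{-i}$ with integer coefficients $|c_i|\le2$ vanishes only if all $c_i$ vanish. Apply this to the equations $[X]=[Y]$, $[X]+[Y]=2[Z]$ and $[X]+[Y]=[Z]$.

(ii) For $t=\eps^{-k}$ with $k\in\Z_+$, call $u\in\cO$ a \emph{$t$-truncation} of a real number $x$ if
\[
0\le x-u\le2t,\qquad 0\le\bar u\le\bar t/3 .
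\]
By (O1), $x$ has at most one $t$-truncation. Since $\eps>4$, the number $x=[X]$ has the $\eps^{-k}$-truncation $u_k=[X\cap\{0,\dots,k-1\}]$. If $x\in\cO$, then
\[
|(x-u_k)(\bar x-\bar u_k)|\le2\eps^{-k}\big(|\bar x|+\eps^k/3\big)<1
\]
for large $k$. So $x=u_k$ by (O1), and $X$ is finite. Conversely, $[X]\in\cO$ for finite $X$.

(iii) We claim that a point $x\in[0,2]$ lies outside $\cC$ if and only if there are a $t\in\Gamma$ with $t\le1$ and a $t$-truncation $u$ of $x$ such that
\begin{equation}\label{eq:gap}
x-u\notin[0,\,2t/\eps]\cup[t,\,t+2t/\eps].
\end{equation}
Since $\cC\subseteq[0,2]$, the claim implies (iii).

If $x=[X]$, its only truncations are the $u_k$ above, and none of them satisfies \eqref{eq:gap}. Conversely, suppose that no truncation of $x\in[0,2]$ satisfies \eqref{eq:gap}. Start from the $1$-truncation $u_0=0$. Given an $\eps^{-k}$-truncation $u_k$, there is a $c_k\in\{0,1\}$ such that $u_{k+1}=u_k+c_k\eps^{-k}$ satisfies $0\le x-u_{k+1}\le2\eps^{-k-1}$. Also $0\le\bar u_{k+1}\le\frac43\eps^k\le\eps^{k+1}/3$, so $u_{k+1}$ is an $\eps^{-k-1}$-truncation. In the limit, $x=\sum_kc_k\eps^{-k}\in\cC$.
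\end{proof}

\subsection{Automata and flow formulations}\label{ss:automata}

A \emph{B\"uchi automaton} is a finite directed multigraph whose arcs are labeled by letters of a finite alphabet, with an initial node and a set of accepting nodes. An infinite walk is \emph{accepting} if it starts at the initial node and visits accepting nodes infinitely often. The automaton accepts the words that label accepting walks.

\begin{theorem}[B\"uchi \cite{Buc}]\label{thm:buchi}
A set of infinite words over a finite alphabet is accepted by some B\"uchi automaton if and only if it is definable in monadic second-order (MSO) logic over $(\Z_+,<)$, that is, by a formula that quantifies over positions and sets of positions.
\end{theorem}

A \emph{code} of $x\in\R$ is a sequence $(d_i)_{i\in\Z}$ of integers with $|d_i|\le a$, with $d_i=0$ for all large $i$, and with $x=\sum_id_i\eps^i$. Every real number has a code, by the greedy expansion in base $\eps<a$. Vectors are coded coordinatewise. We read a code as the infinite word whose $i$th letter, for $i\in\Z_+$, is $(d_i,d_{-i-1})$. With this folding, an MSO formula can quantify over two-sided sequences with values in a finite set. It can also refer to the order on $\Z$ and to the maps $i\mapsto i+1$ and $i\mapsto-i$.

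The next lemma is a variant of known results \cite{H,HMS}. We include a short proof for our codes, using the standard finiteness argument for Pisot bases \cite{Fro}.

\begin{lemma}\label{lem:regular}
For every $S\in\Sigma_\infty$, some B\"uchi automaton accepts exactly the codes of the points of $S$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:buchi}, it suffices to show that the set of these codes is MSO-definable. This property of $S$ is preserved by Boolean operations, because being a code is MSO-definable. It is preserved by projections, because every real number has a code. So we only need to treat a strict linear inequality over $K$ and the condition $x\in\Z$.

Scale the inequality so that its coefficients lie in $\Z+\Z\eps$. In terms of codes it reads $\sigma:=\sum_ie_i\eps^i>0$. Here $e_i$ is a fixed integer combination of the digits in positions $i$ and $i-1$, plus a constant when $i\in\{0,1\}$. So $|e_i|\le H$ for a constant $H\ge1$, and $e_i=0$ for large $i$. The numbers $s_j=\sum_{i\ge j}e_i\eps^{i-j}\in\cO$ vanish for large $j$ and satisfy
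\[
s_j=\eps s_{j+1}+e_j,\qquad |\bar s_j|\le2H,\qquad |\eps^{-j}\sigma-s_j|<H .
\]
If some $s_j$ exceeds $H$, then $\sigma>0$. Conversely, if $\sigma>0$, there is a largest $j$ with $|s_j|>H$. For this $j$ we have $s_j>H$, and all $s_i$ with $i\ge j$ lie in the finite set
\[
\{s\in\cO:|s|\le(\eps+1)H,\ |\bar s|\le2H\}.
\]
So $\sigma>0$ if and only if there are an index $j$ and a sequence $(s_i)$ in this finite set that vanishes for large $i$, obeys the recursion for $i\ge j$, and has $s_j>H$. This is an MSO condition.

For integrality, consider the integers $q_i=(\eps^i-\eps^{-i})/\theta$. They satisfy $q_1=1$ and $q_i<q_{i+1}=aq_i-q_{i-1}\le aq_i$ for $i\ge1$. By the greedy algorithm, every integer is a finite sum $\sum_{i\ge1}d_iq_i$ with integers $|d_i|\le a$. Hence $x\in\Z$ if and only if $\theta x=y$ for some $y$ that has a code with $d_{-i}=-d_i$ for all $i$. Linear equations have already been handled, so this is an MSO condition as well.
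\end{proof}

We now describe accepting walks as discounted network flows. Restricting the flow values to $\cC$ prevents the flow from splitting.

\begin{lemma}\label{lem:flow}
$\Sigma_\infty\subseteq\sG(K;\cC,\cN)$.
\end{lemma}
\begin{proof}
Let $S\subseteq\R^n$ belong to $\Sigma_\infty$, and take the automaton of Lemma~\ref{lem:regular}. Put $b_\nu=1$ for its initial node $\nu$ and $b_\nu=0$ for the other nodes. Introduce a variable $y_\tau\in\cC$ for each arc $\tau$, and impose
\begin{align}
y_\tau+y_{\tau'}&\in\cC&&\text{for all arcs }\tau\ne\tau',\label{eq:disj}\\
\sum_{\tau\text{ leaves }\nu}y_\tau&=b_\nu+\eps^{-1}\sum_{\tau\text{ enters }\nu}y_\tau&&\text{for all nodes }\nu,\label{eq:cons}\\
\sum_{\tau\text{ leaves an accepting node}}y_\tau&\in\cN.\label{eq:acc}
\end{align}
Write $y_\tau=[X_\tau]$, and say that $\tau$ is \emph{used at time $i$} if $i\in X_\tau$.

By Lemma~\ref{lem:cantor}(i), condition \eqref{eq:disj} says that at most one arc is used at each time. Both sides of \eqref{eq:cons} are then of the form $[X]$, so the equation can be read digit by digit. It says that an arc leaving $\nu$ is used at time $0$ exactly when $\nu$ is the initial node, and at time $i+1$ exactly when an arc entering $\nu$ is used at time $i$. So the solutions of \eqref{eq:disj} and \eqref{eq:cons} correspond to the infinite walks from the initial node. By Lemma~\ref{lem:cantor}(ii), condition \eqref{eq:acc} says that the walk is accepting.

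Let $(c_\tau,c'_\tau)\in\Z^n\times\Z^n$ be the label of $\tau$. An accepting walk spells a code $(d_i)$ of a point $x\in S$, and every point of $S$ arises in this way. The vector
\[
u=\sum_\tau y_\tau c_\tau=\sum_{i\ge0}d_i\eps^{-i}
\]
is a finite sum. So $u\in\cO^n$ and $\bar u=\sum_{i\ge0}d_i\eps^i$, and therefore
\[
x=\bar u+\eps^{-1}\sum_\tau y_\tau c'_\tau .
\]
By (O3), we may add the linear equations for $u$ and $x$ to \eqref{eq:disj}--\eqref{eq:acc}. Projecting onto $x$ gives $S\in\sG(K;\cC,\cN)$.
\end{proof}

\subsection{A lower bound for bilevel formulations}\label{ss:lower}

By Theorem~\ref{thm:bilevel}, a bilevel formulation can escape the midpoint argument only through finitely many exponents. This severely limits the size of the progression-free sets that it can describe.

\begin{lemma}\label{lem:sparse}
Let $S\in\sL_2(K)$ be bounded, and suppose that $\cl(S)$ is progression-free. There are constants $c$ and $r$ such that, for every integer $k\ge1$, the set $\cl(S)$ is covered by at most $ck^r$ closed balls of radius $\eps^{-k}$ in the maximum norm.
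\end{lemma}
\begin{proof}
By Theorem~\ref{thm:bilevel}, we may replace $S$ by a member of $\sG(K;\Gamma)$ with the same closure. Then $S=\bigcup_{t\in\Gamma^r}T_t$, where the sets $T_t=\{x:(x,t)\in T\}$ are the fibers of some $T\in\sG(K)$. Each of these fibers is progression-free. By Lemma~\ref{lem:mid}, each has at most $c_0$ points, with $c_0$ independent of $t$. For $j\in\Z_+$, the set
\[
S_j=\bigcup\big\{T_t:\ t\in(\Gamma\cap[\eps^{-j},\eps^j])^r\big\}
\]
therefore has at most $c_0(2j+1)^r$ points.

Call a pair $(k,j)\in\Z_+^2$ \emph{good} if every point of $S$ is within $\eps^{-k}$ of a point of $S_j$. Since $S$ is bounded and the sets $S_j$ increase to $S$, every $k$ occurs in a good pair. It suffices to show that $j$ can be chosen at most $k$ plus a constant.

The set $\{(\eps^k,\eps^j):(k,j)\text{ is good}\}$ is first-order definable from $T$, $\Gamma$ and $\Lambda$, so it lies in $\Sigma_\infty$. Take an automaton for it from Lemma~\ref{lem:regular}, with $m$ nodes, say. Let $(k,j)$ be good with $j>k+m$. Code each of $\eps^k$ and $\eps^j$ by a single digit $1$, and fix an accepting walk for this word. Among the nodes visited just before reading the letters $k+1,\dots,j$, two coincide. Deleting the closed walk between them removes only zero letters. What remains is an accepting walk for $(\eps^k,\eps^{j'})$ with $k<j'<j$, so $(k,j')$ is good. Hence the least $j$ with $(k,j)$ good is at most $k+m$.
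\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trilevel}]
(i) Lemma~\ref{lem:cantor}(iii) and Theorem~\ref{thm:bilevel} give $\cC^c\in\sL_2(K)$. The set $\cC$ is bounded and progression-free. The $2^k$ points $[X]$ with $X\subseteq\{0,\dots,k-1\}$ have pairwise distances at least
\[
\eps^{-(k-1)}\Big(1-\frac1{\eps-1}\Big)>2\eps^{-k}.
\]
So at least $2^k$ balls of radius $\eps^{-k}$ are needed to cover $\cC$. By Lemma~\ref{lem:sparse}, $\cC\notin\cl(\sL_2(K))$.

(ii) Since $\cC^c$ and $\cN$ lie in $\Sigma_2$, the stable family $\Sigma_3$ contains $\cC$ and $\cN$. With Lemma~\ref{lem:flow}, this gives
\[
\Sigma_\infty\subseteq\sG(K;\cC,\cN)\subseteq\Sigma_3\subseteq\Sigma_k\subseteq\Sigma_\infty
\]
for every $k\ge3$. Lemma~\ref{lem:levels} completes the proof.
\end{proof}

For the remaining fields we quote the following result. Theorem~C of \cite{HT} gives the definability of multiplication, and the consequence for projective sets is standard \cite[Exercise~37.6]{Kec}.

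\begin{theorem}[Hieronymi and Tychonievich \cite{HT}]\label{thm:HT}
If $1,\alpha,\beta\in\R$ are linearly independent over $\Q$, then every projective subset of $\R^n$ is definable with real parameters in $(\R,<,+,\Z,\alpha\Z,\beta\Z)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Statements (1) and (2) are equivalent by Lemmata~\ref{lem:stable} and~\ref{lem:levels}. If $K=\Q$, then $\Sigma_1$ is an algebra by \cite{BRS}, so all the families $\Sigma_k$ coincide and (2) holds. If $K$ is quadratic, Theorem~\ref{thm:trilevel} shows that (1) fails for $k=2$ and that (2) holds for $k\ge3$.

Every other field contains numbers $\alpha,\beta$ as in Theorem~\ref{thm:HT}. Suppose that $\Sigma_k$ is an algebra for such a field. Then $\Sigma_k=\Sigma_\infty$, so every projective subset of $\R$ is a fiber of a member of $\Sigma_k$. Members of $\Sigma_1$ are Borel. By induction, the members of $\Sigma_k$, and hence their fibers, lie in the projective class $\boldsymbol\Sigma^1_k$. This contradicts the strictness of the projective hierarchy \cite[Section~37.A]{Kec}. So (1) fails for every $k$.
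\end{proof}

\section{Conclusion}\label{s:conclusion}

The modeling power of mixed-integer multilevel programs stops growing at two levels over $\Q$, stops at three levels over a real quadratic field, and never stops over any other subfield of $\R$. In the quadratic case both steps have a concrete description. Apart from variables that avoid the countable set $\cO$, the second level contributes disjunctions, strict inequalities and a geometric progression, and the third contributes a Cantor set.

Several questions remain. We have not estimated the size of the formulations in Theorem~\ref{thm:bilevel}. How many variables in $\Gamma$ are needed to replace a follower with a given number of integer variables? Over $\Q$, the closure of a bilevel representable set is again bilevel representable. Over a quadratic field the closure is definable, and hence trilevel representable, but we do not know whether two levels always suffice. Finally, is it decidable whether a given trilevel program over a quadratic field has a bilevel reformulation?

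\end{document}
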